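# Critical Threshold Decay Rates in Event-triggered Optimal Output Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the control threshold $c_1e^{-\gamma t}$ may decay in the multi-rate event-triggered design of Tang, Liu, Li, and Zhu for optimal output consensus. The usual guarantees keep $\gamma$ below the decay rate $\sigma$ of the continuous-time loop. We show that the true limit can be larger.

Suppose the feedback moves a single real pole $a\ge0$ to $-\sigma$, the signal generator has high enough gains, and the communication threshold decays at least as fast as the control threshold. We determine the critical rate $\gamma^*$ exactly and prove $1.145\sigma<\gamma^*<1.443\sigma$. Below $\gamma^*$, every large enough $c_1$ gives a dwell time on a given bounded set of initial states. Above $\gamma^*$, this fails. The critical rate is strictly larger when the generator starts at its equilibrium, so arbitrarily small generator transients change the answer.

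For general linear agents, we prove that a uniform dwell time is impossible if the control threshold decays faster than the communication threshold. We also give a sign condition on a simple dominant pole under which $\gamma$ may exceed $\sigma$.

## I. Introduction

Optimal output consensus requires a group of dynamic agents to agree on the minimizer of a sum of private costs. A convenient way to achieve it is the embedded design [2], [3], in which an upper layer generates the minimizer and a lower layer tracks it. Event-triggered communication for such optimization problems was considered in, e.g., [4], [5]. Tang, Liu, Li, and Zhu [1] made both layers event-triggered, with a control threshold decaying at rate $\gamma$ and a communication threshold decaying at rate $\tilde\gamma$. A consensus design with discrete control and communication can also be found in [6].

These rates bound the convergence speed, but they cannot be raised freely if the events are to have a dwell time, that is, a positive minimum separation. For average consensus, the classical condition of [7] keeps the rate below the algebraic connectivity; see also the survey [8]. Analogous spectral conditions were obtained for interconnected and linear multi-agent systems in [9], [10]. The recent infinite-dimensional result [11] likewise compares the threshold with a known decay rate of the state. In [1], the condition implies $\gamma<\sigma/2$ and $\gamma<\tilde\gamma$, where $-\sigma$ is the largest real part of the agent's closed-loop poles.

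Such arguments treat the sampling error as a bounded disturbance, and hence cannot certify a rate above $\sigma$. The actual inter-event dynamics have been examined in [12]–[14], but for scale-invariant rules rather than time-dependent thresholds.

In view of this, we ask which restrictions on $\gamma$ belong to the two-layer design itself, and whether they can be found by examining the layers separately. The contribution of this paper is three-fold.

- For feedback that moves one real pole $a\ge0$, we find the exact critical rate for a dwell time on bounded sets with large $c_1$. It exceeds $\sigma$ by between 14.5% and 44.3%. To our knowledge, this is the first exact limit beyond the spectral one for an exponentially decaying threshold.
- For the same agents, we show that the layers do not separate. An integrator tolerates rates up to $\sigma\ln4\approx1.386\sigma$ when the generator is at rest, but only up to about $1.146\sigma$ otherwise. This holds however small and fast the generator's transient is. For unstable agents the ratio of the two limits can be arbitrarily large.
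- For agents of any order, we prove that $\gamma\le\tilde\gamma$ is necessary for a uniform dwell time. We also prove that $\sigma$ can be exceeded when the dominant pole is simple and satisfies a residue condition.

Section II formulates the question and Section III answers it. Section IV gives an example, and Section V concludes.

*Notations:* $\mathbf 1$ is the all-one vector and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\phi\sim\psi$ if $\phi/\psi\to1$, and $\phi\asymp\psi$ if the ratio stays between two positive constants. Signals with jumps are right-continuous, and their derivatives are taken between jumps.

## II. Problem Statement

Consider $N\ge2$ minimal single-input single-output agents
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i .$$
Agent $i$ has a cost $f_i\in C^2(\mathbb R)$, and $y^*$ is the minimizer of $f=\sum_if_i$. The agents communicate over a digraph with Laplacian $L$. We keep the assumptions of [1].

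**Assumption 1.** There are constants with $0<\underline h\le f_i''\le\bar h$ for all $i$.

**Assumption 2.** The digraph is strongly connected and weight-balanced.

**Assumption 3.** No agent has a transmission zero at the origin.

Let $\lambda_2>0$ be the second smallest eigenvalue of $(L+L^{\mathrm T})/2$. Let $X_i,U_i$ solve $A_iX_i+B_iU_i=0$ and $C_iX_i=1$. Fix $K_{i1}$ such that $\hat A_i=A_i+B_iK_{i1}$ is Hurwitz, and put $K_{i2}=U_i-K_{i1}X_i$. Note that $K_{i2}\ne0$, since otherwise $\hat A_iX_i=0$.

With $F(z)=\mathrm{col}(f_1'(z_1),\dots,f_N'(z_N))$, the controller of [1] is
$$
\begin{aligned}
u_i(t)&=\tilde u_i(t^i_k)\ \text{ on }[t_k^i,t_{k+1}^i),\qquad \tilde u_i=K_{i1}x_i+K_{i2}z_i,\\
\dot z&=-\alpha F(z)-L(\beta\tilde z+\tilde v),\qquad \dot v=\alpha\beta L\tilde z .
\end{aligned}\tag{1}
$$
Here $\tilde z_i,\tilde v_i$ are the values last broadcast by agent $i$. Each agent updates and broadcasts at $t=0$. Afterwards it updates and broadcasts, respectively, when
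$$|\tilde u_i-u_i|=\theta(t):=c_1e^{-\gamma t},\qquad \|\mathrm{col}(z_i-\tilde z_i,v_i-\tilde v_i)\|=\tilde\theta(t):=\tilde c_1e^{-\tilde\gamma t}.\tag{2}$$
All parameters are positive. This is the exactly convergent case $c_0=\tilde c_0=0$ of [1].

The vector fields grow at most linearly, and the thresholds are bounded away from zero on bounded time intervals. Hence solutions exist for all time and events never accumulate. Let $M_i(T)$ be the number of updates of agent $i$ in $[0,T]$.

The $(z,v)$-system is the *optimal signal generator*. It is *at rest* if $z(0)=y^*\mathbf 1$ and $v(0)=v^*$, where $Lv^*=-\alpha F(y^*\mathbf 1)$. In that case it stays there.

With all other parameters fixed, we call $\gamma$ **admissible** for agent $i$ if the following holds. For every bounded set $\Omega$ of initial states of the network and every sufficiently large $c_1$, the update intervals of agent $i$ have a positive lower bound that is uniform over $\Omega$. Our problem is to find the admissible rates.

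## III. Main Result

We begin with the upper layer. For some $\eta>\tilde\gamma$, take
$$\alpha\ge\max\Big\{1,\ \frac{2\eta}{\lambda_2},\ \frac{\eta+\bar h^2/\lambda_2}{\underline h}\Big\},\qquad \beta\ge\alpha+\frac{4\alpha^2\|L\|^2}{\lambda_2^2}.\tag{3}$$
The following variant of Lemmas 1 and 2 in [1] is proved in the Appendix.

**Lemma 1.** Suppose Assumptions 1–2 and (3) hold. On every bounded set of initial states, the broadcasts of each agent have a uniform dwell time, and there is $D$ such that
$$\|z-y^*\mathbf 1\|+\|\dot z\|+\|\dot v\|\le De^{-\tilde\gamma t}.$$
If $\gamma<\tilde\gamma$, then $\sup_te^{\gamma t}\|z(t)-y^*\mathbf 1\|\to0$ as the initial state tends to a rest state.

Since $\hat A_i$ is Hurwitz, it follows that $y_i\to y^*$ for every $\gamma>0$. Only the dwell time and the speed are in question.

The plants do not influence the generator, so we fix an agent and drop its index from $x,u,\tilde u,A,B,\hat A,K_1,K_2,X,U,M$. Define the normalized variables
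$$\xi=\frac{x-Xy^*}{\theta},\quad p=\frac{u-Uy^*}{\theta},\quad \varepsilon=\frac{\tilde u-u}{\theta},\quad n=\frac{K_2(z_i-y^*)}{\theta}.$$
Then $\varepsilon=K_1\xi+n-p$ and $|\varepsilon|\le1$. Between updates,
$$\dot p=\gamma p,\quad \dot\xi=(\hat A+\gamma I)\xi-B(\varepsilon-n),\quad \dot\varepsilon=K_1\hat A\xi+(\gamma-K_1B)(\varepsilon-n)+\dot n.\tag{4}$$
At an update, $\varepsilon$ jumps from $\pm1$ to $0$ and $p$ jumps to $p\pm1$. Thus $1/\sup|\dot\varepsilon|$ is a dwell time. If $\gamma\le\tilde\gamma$, Lemma 1 gives
$$|n|+|\dot n|\le\rho\quad\text{for all }t,\tag{5}$$
where $\rho=O(1/c_1)$ uniformly on bounded sets of initial states.

The exact answer concerns the following agents.

**Assumption 4.** $K_1\ne0$ and $K_1A=aK_1$ for some $a\ge0$.

Such a feedback moves the pole $a$ to $-\sigma:=a+K_1B<0$ and leaves the other poles in place. Every first-order agent with $A\ge0$ is of this kind. Put
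$$m=\frac a\gamma,\qquad \ell(s)=\frac{s^m-1}{m},\qquad p_*=\frac{a+\gamma}{\sigma},\qquad r_*=p_*(1+m)^{1/m},$$
and
$$\Phi(\gamma)=\frac\sigma\gamma(1+r_*)\,\ell\Big(1+\frac1{r_*}\Big),\qquad \gamma^\circ=\frac{a\ln2}{\ln(1+a/(2\sigma))}.$$
For $a=0$ these are read as limits: $\ell=\ln$, $r_*=e\gamma/\sigma$, and $\gamma^\circ=\sigma\ln4$. Let $g_0\approx1.1457$ be the root of $(1+eg)\ln(1+1/(eg))=g$.

Our main theorem is as follows.

**Theorem 1.** Suppose Assumptions 1–3 and (3) hold, and agent $i$ satisfies Assumption 4. The equation $\Phi(\gamma)=1$ has a unique positive root $\gamma^*$, and
$$g_0\sigma\le\gamma^*<\frac{\sigma}{\ln2},\qquad \gamma^*<\gamma^\circ.\tag{6}$$
The lower bound is attained at $a=0$, and $\gamma^*/\sigma\to1/\ln2$ as $a/\sigma\to\infty$. Moreover:

a) If $\gamma<\gamma^*$ and $\gamma\le\tilde\gamma$, then $\gamma$ is admissible. For the corresponding large $c_1$, $u_i-U_iy^*=O(e^{-\gamma t})$. If the unmoved poles have real parts below $-\gamma$, then also $y_i-y^*=O(e^{-\gamma t})$.

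b) If $\gamma^*<\gamma\le\tilde\gamma$, then $\gamma$ is not admissible. If in addition $\gamma<\tilde\gamma$, more is true for every $c_1>0$: each initial state with the generator at rest is a limit of initial states for which $M(T)\sim ce^{(\gamma-\sigma)T}$ with some $c>0$.

c) Let the generator be at rest. If $\gamma\le\gamma^\circ$, there is a uniform dwell time for all initial states with $|K_1(x(0)-Xy^*)|\le c_1$. If $\gamma>\gamma^\circ$, then $M(T)\sim ce^{(\gamma-\sigma)T}$ with some $c>0$ whenever $K_1(x(0)-Xy^*)$ is nonzero and small enough.

The proof takes place in a plane. Under Assumption 4, the variable $E=\varepsilon-n=K_1\xi-p$ satisfies
$$\dot p=\gamma p,\qquad \dot E=(a+\gamma)E-\sigma p\tag{7}$$
between updates. An update occurs when $E+n=\pm1$, and it sends $(p,E)$ to $(p\pm1,-n)$. The generator therefore perturbs the thresholds and the reset, but not the flow. The whole system is symmetric under $(p,E,n)\mapsto-(p,E,n)$.

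For $p>0$, the orbits of (7) satisfy
$$\frac{dE}{dp}=\frac\sigma\gamma\,\frac{p_*E-p}{p}.\tag{8}$$
Among them are the arches
$$\Gamma_r(p)=-\frac\sigma\gamma\,p\,\ell(p/r),\qquad r>0 .$$
Their slope is $\Gamma_r'(p)=-\frac\sigma\gamma[1+(1+m)\ell(p/r)]$, so each arch is strictly concave. It leaves the origin and reaches its maximal height $r/r_*$ at $p=rp_*/r_*$. It then crosses zero at $p=r$ and tends to $-\infty$.

For $w\le r/r_*$, let $H(r,w)$ be the abscissa at which the descending branch has height $w$, and let $G(r)=H(r,-1)$. The function $H$ is continuous, with $H(r,0)=r$ and $H(r_*,1)=p_*$.

We need two lemmas, whose proofs are in the Appendix.

**Lemma 2.** Suppose Assumption 4 and (5) hold, and $\gamma>\sigma$. There is $R_1$, depending only on $a,\sigma,\gamma,\rho$, such that either $|p|\le R_1$ for all time or $M(T)\sim ce^{(\gamma-\sigma)T}$ with $c>0$.

**Lemma 3.** The following hold.

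i) For $w_2<w_1\le0$, both $H(r,w_1)$ and $H(r,w_2)-H(r,w_1)$ increase strictly with $r$.

ii) $G(0+)=0$, and $\inf_{(0,R]}G'>1$ for every $R>0$.

iii) If $\gamma\ge\sigma$, then $p_*+1<r_*$.

iv) The root $\gamma^*$ exists, is unique, and has the properties stated before item a) of Theorem 1. Furthermore, $G(r_*)-r_*-1$ has the sign of $\gamma-\gamma^*$, and $G(1)-2$ has the sign of $\gamma-\gamma^\circ$.

*Proof of Theorem 1:* The opening assertions are Lemma 3 iv). We prove a), then c), and finally b).

**Item a).** If $\gamma<\sigma$, then $K_1\xi$ obeys a stable scalar equation with bounded input, because $K_1\hat A=-\sigma K_1$. Hence $p$ and $\dot\varepsilon$ are uniformly bounded.

Now let $\sigma\le\gamma<\gamma^*$. By Lemma 3, $G(r_*)<r_*+1$ and $p_*<r_*-1$. By continuity, we can choose $r>r_*$ and then $\rho>0$ such that, with $R=H(r,\rho)$,
$$1+\rho<r/r_*,\qquad H(r,-1-\rho)\le R+1,\qquad H(r,1-\rho)\le R-1.\tag{9}$$
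In particular $R>1$. Take $c_1$ so large that (5) and $|p(0)|\le R$ hold on $\Omega$.

We claim that if $|p|\le R$ just after an update, then $|p|\le R+1$ until the next update and $|p|\le R$ just after it. If $p=0$, it stays zero and then jumps to $\pm1$, so the claim holds. By symmetry, it remains to treat $p>0$.

Let $\bar p=rp_*/r_*$ be the abscissa of the top of $\Gamma_r$. If the motion starts with $p\in[\bar p,R]$, then initially $E\le\rho\le\Gamma_r(p)$. If it starts to the left of $\bar p$ and reaches $\bar p$ before the next update, then $E\le1+\rho<\Gamma_r(\bar p)$ there. Orbits of (7) do not cross, so in both cases
$$E\le\Gamma_r(p)\quad\text{whenever }p\ge\bar p .$$
Since $E\ge-1-\rho$, (9) gives $p\le R+1$. An update at $\varepsilon=-1$ thus leaves $p$ in $[-1,R]$. An update at $\varepsilon=1$ requires $E\ge1-\rho$, and hence $p\le H(r,1-\rho)\le R-1$. It also leaves $|p|\le R$. The claim follows.

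Consequently $|p|\le R+1$ for all time, and by (7),
$$|\dot\varepsilon|\le(a+\gamma)(1+\rho)+\sigma(R+1)+\rho .$$
This gives a uniform dwell time.

In both cases, boundedness of $p$ means $u_i-U_iy^*=O(e^{-\gamma t})$. If the unmoved poles have real parts below $-\gamma$, then $\hat A+\gamma I$ is Hurwitz on the invariant subspace $\ker K_1$. Since $K_1\xi=p+E$ is bounded, (4) shows that $\xi$ is bounded. Hence $y_i-y^*=C_i\xi\theta=O(e^{-\gamma t})$.

**Item c).** Here $n\equiv0$. Let $p_k$ be the value of $p$ just after the $k$th update, with $p_0=p(0)$. If $p_k=0$, there are no further updates. Otherwise the motion follows an arch downward from height zero, so
$$p_{k+1}=\operatorname{sgn}(p_k)\,\big(G(|p_k|)-1\big).\tag{10}$$

If $\gamma\le\gamma^\circ$, then $G(1)\le2$, so (10) preserves $[-1,1]$. Thus $|p|\le2$ at all times, and $\dot\varepsilon$ is uniformly bounded.

If $\gamma>\gamma^\circ$, Lemma 3 gives $r_0<1$ and $c'>0$ with $G(r)\ge r+1+c'$ for all $r\ge r_0$. Since $G(0+)=0$, every small $p_0\ne0$ gives $|p_1|\ge r_0$. From then on $|p_{k+1}|\ge|p_k|+c'$, and Lemma 2 applies.

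**Item b).** Now $G(r_*)>r_*+1$. Choose $r\in(p_*,r_*)$, $\rho\in(0,\frac12)$, and $c'>0$ such that
$$r/r_*<1-\rho,\qquad H(r,-1+\rho)-H(r,-\rho)\ge1+c'.\tag{11}$$

*Step 1: If $|n|\le\rho$ for all time and some update places $(p,E)$ on $\Gamma_r$ with $p>0$, then $p$ is unbounded.*

Put $R=H(r,-\rho)$. By (11), the arch passes below the upper threshold. The next update therefore has $\varepsilon=-1$ and $E\le-1+\rho$. It leaves $p\ge R+c'$.

Suppose that an update leaves $p=p_k\ge R$. Then $|E|\le\rho$ and $p>p_*$. By (8), $E$ decreases and reaches $-\rho$ at some abscissa $p'\ge p_k$. The point $(p',-\rho)$ lies on an arch $\Gamma_{r'}$ with $r'\ge r$. No update occurs before $E$ has fallen to $-1+\rho$. By Lemma 3 i) and (11), $p$ gains at least $1+c'$ between these two heights. The next update subtracts one, so $p_{k+1}\ge p_k+c'$. This proves Step 1.

*Step 2: With the generator at rest, every open interval $J$ of values of $p_0$ contains either a point with exponential growth of $M$, or a point at which some $p_k$ changes sign.*

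If there is no point of the first kind, Lemma 2 gives $|p_k|\le R_1$ on $J$. Suppose no $p_k$ vanished on $J$. By (10) and Lemma 3 ii), each $p_k$ would be an increasing function of $p_0$, with derivative growing geometrically in $k$. This contradicts the bound.

Take the least $k\ge0$ such that $p_k$ vanishes somewhere on $J$. Then $p_k$ is continuous and strictly increasing on $J$. Hence there is a compact interval $J'\subset J$ with $p_k<0$ at its left end and $0<p_k<r$ at its right end.

*Step 3: A small transient places the motion on $\Gamma_r$.*

Let $\gamma<\tilde\gamma$. Since $K_1\ne0$, we can vary $p_0$ by varying $x(0)$. Take an arbitrarily short interval $J$ around the given $p_0$. If it contains a point of the first kind in Step 2, we are done. Otherwise take $k$ and $J'$ as above, and perturb the generator to
$$z(0)=(y^*+\epsilon)\mathbf 1,\qquad v(0)=v^*,\qquad K_2\epsilon<0 .$$
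Until the first broadcast after $t=0$, we have $\dot z_i=-\alpha(f_i'(z_i)-f_i'(y^*))$, and so $n<0$. As $\epsilon\to0$, the time of this broadcast tends to infinity and $\dot n\to0$ uniformly on bounded time intervals. Also $\sup_t|n|\to0$ by Lemma 1.

For $\epsilon=0$ and $p_0\in J'$, the first $k$ updates occur in bounded time. They are transversal crossings, since $|\dot E|=a+\gamma+\sigma|p|$ at each of them. For small $\epsilon$, the time $t_k$ and the value $p_k$ therefore depend continuously on $p_0\in J'$, and they are uniformly close to their unperturbed values. The height just after this update is $E_k=-n(t_k)$, which is positive and tends to zero with $\epsilon$.

At the right end of $J'$ we thus have $E_k<\Gamma_r(p_k)$. At the largest $p_0\in J'$ with $p_k=0$, we have $E_k>0=\Gamma_r(0+)$. Between these two points $p_k>0$, so the intermediate value theorem gives a $p_0$ with $E_k=\Gamma_r(p_k)$. Step 1 and Lemma 2 now give $M(T)\sim ce^{(\gamma-\sigma)T}$. The initial state is as close to the given one as we wish.

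Finally, the strict inequality $\gamma<\tilde\gamma$ was used only to ensure $|n|\le\rho$ for all time. If $\gamma=\tilde\gamma$, this bound follows from (5) for all large $c_1$, so $\gamma$ is again not admissible. ∎

**Remark 1.** For $\gamma^*<\gamma\le\gamma^\circ$ and $\gamma<\tilde\gamma$, every motion with the generator at rest and $|p_0|\le1$ has a dwell time. Yet each of them is a limit of motions whose update counts grow exponentially. The reason is that an offset $-n$ near the origin can select any arch, and the worst arch just misses the upper threshold. Increasing $\alpha$, $\beta$, or $\tilde\gamma$ does not help. The loss can be large, since $\gamma^\circ/\sigma\to\infty$ as $a/\sigma\to\infty$ while $\gamma^*/\sigma$ stays bounded.

The sensitivity of dwell times to small external disturbances is known from [15]. Here the disturbance is produced by the controller itself and decays faster than the threshold.

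**Remark 2.** It is classical that a well-chosen sampling period can speed up a loop, as in deadbeat control. In Theorem 1 the sampling times are not chosen for this purpose, but are produced by rule (2). For $\gamma>\sigma$, the dependence of $c_1$ on $\Omega$ cannot be removed, by Lemma 2.

We next drop Assumption 4 and turn to the order of the two rates.

**Theorem 2.** Suppose Assumptions 1–3 hold and $\gamma>\tilde\gamma$. Let $\alpha,\beta,c_1,\tilde c_1>0$ be arbitrary, and fix an agent $i$. There is $c>0$ with the following property. For every large $T$, some initial state of the generator within $O(e^{-\tilde\gamma T})$ of rest forces at least $ce^{(\gamma-\tilde\gamma)T}$ updates of agent $i$ in $[T-1,T+1]$, whatever $x_i(0)$ is. In particular, $\gamma$ is not admissible.

*Proof:* All constants below are independent of $T$ and $x_i(0)$. Take $z(0)=(y^*+\epsilon)\mathbf 1$ with $\epsilon>0$. The range of $L$ is $\mathbf 1^\perp$, so we can choose $v(0)=v^*+O(\epsilon)$ such that
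$$(Lv(0))_j=-\alpha f_j'(y^*+\epsilon)\quad\text{for all }j\ne i .$$
Until the next broadcast, only $z_i$ moves. Its displacement $\phi=z_i(0)-z_i$ is increasing and satisfies
$$\alpha\big(f'(y^*+\epsilon)-\bar h\phi\big)\le\dot\phi\le\alpha\big(f'(y^*+\epsilon)-\underline h\phi\big).$$
Thus $\phi\asymp\epsilon$ for $t\ge1$. By continuity, some $\epsilon\asymp\tilde\theta(T)$ places the next broadcast exactly at $T$.

By Gronwall's inequality, $z-y^*\mathbf 1$, $\dot z$, and $\dot v$ are $O(\tilde\theta(T))$ on $[T-1,T+1]$. All broadcast errors vanish at $T$. Hence there is a fixed $d_0\in(0,1]$ such that $T$ is the only broadcast instant in $J=[T-d_0,T+d_0]$.

At $T$, the derivative $\dot z_i$ jumps by $\beta L_{ii}\tilde\theta(T)$, where $L_{ii}>0$. Elsewhere in $J$, $\ddot z_i=-\alpha f_i''(z_i)\dot z_i=O(\tilde\theta(T))$. For $0<d\le d_0$, it follows that
$$z_i(T+d)-2z_i(T)+z_i(T-d)=\beta L_{ii}\,d\,\tilde\theta(T)+O(d^2\tilde\theta(T)).\tag{12}$$

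Let $k$ be the number of updates in $J$, and put $\Theta=(k+1)\theta(T)$. On $J$, both $u$ and $\tilde u$ stay within $O(\Theta)$ of one constant. Variation of constants then gives
$$K_2(z_i-y^*)=\tilde u-K_1x-K_2y^*=\psi+O(\Theta)\quad\text{on }J.$$
Here $\psi(T+s)$ belongs to the fixed finite-dimensional space spanned by $1$ and the entries of $e^{As}$ and $\int_0^se^{A\tau}d\tau$. By equivalence of norms on this space,
$$\sup_J|\ddot\psi|=O\big(\sup_J|\psi|\big)=O(\tilde\theta(T)+\Theta).$$
Since $K_2\ne0$, the left side of (12) is $O(d^2\tilde\theta(T)+\Theta)$. Fixing a small $d$ shows that $\Theta$ is at least a constant multiple of $\tilde\theta(T)$. This is the asserted bound on $k$. ∎

Theorems 1 and 2 combine into the following statement for the network.

**Corollary 1.** Suppose Assumptions 1–3 and (3) hold, and every agent satisfies Assumption 4. A rate $\gamma\ne\min_i\gamma_i^*$ is admissible for all agents if and only if $\gamma\le\tilde\gamma$ and $\gamma<\min_i\gamma_i^*$.

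For general feedback gains we do not have the exact critical rate, but we can still go beyond the poles. Let $-\sigma$ now denote the largest real part of the eigenvalues of $\hat A$. Suppose it is attained only by a simple real eigenvalue $\lambda=-\sigma$, or only by a simple pair $\lambda=-\sigma+\mathrm i\omega$ and $\bar\lambda$ with $\omega>0$. Let $\Pi$ be the spectral projection for $\lambda$, and put
$$\mu=\operatorname{Re}(\lambda K_1\Pi B).$$

**Theorem 3.** Suppose Assumptions 1–3 and (3) hold, and the dominant pole is simple in the above sense.

a) If $\mu>0$, there is $\delta_0>0$, depending only on $(A,B,K_1)$, such that every $\gamma\le\min\{\sigma+\delta_0,\tilde\gamma\}$ is admissible. For the corresponding large $c_1$, $y_i-y^*=O(e^{-\gamma t})$.

b) If $\mu<0$ and $\gamma=\sigma$, then for every $c_1$ some initial state has no dwell time.

*Proof:* For $\gamma<\sigma$, (4) shows that $\xi$ and $\dot\varepsilon$ are bounded. So let $\delta=\gamma-\sigma$ lie in $[0,\delta_1]$, where $\delta_1\le1$ is smaller than the gap between the dominant and the remaining real parts.

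In the real case, put $\omega=0$, $\nu=1$, and $T_0=1$. In the complex case, put $\nu=2$ and $T_0=2\pi/\omega$. Let
$$q=\nu\lambda K_1\Pi\xi,\qquad b=\nu\lambda K_1\Pi B .$$
Assume that (5) holds with $\rho\le1$, and that the nondominant part of $\xi(0)$ has norm at most one. That part then stays bounded, and (4) gives
$$\dot q=(\delta+\mathrm i\omega)q-b(\varepsilon-n),\qquad \dot\varepsilon=\operatorname{Re}q+O(1).\tag{13}$$
All implied constants depend only on $(A,B,K_1)$.

Write $q(t)=Re^{\mathrm i\varphi}$ with $R$ large, and let $\psi(s)=\omega s+\varphi$. For $0\le s\le T_0$,
$$\dot\varepsilon(t+s)=Re^{\delta s}\cos\psi(s)+O(1).$$
Moreover, $|q(t+T_0)|=e^{\delta T_0}|R-bI|$, where
$$I=\int_0^{T_0}e^{-\delta s-\mathrm i\psi(s)}(\varepsilon-n)(t+s)\,ds .$$

The set where $|\cos\psi|<R^{-1/2}$ has measure $O(R^{-1/2})$. Its complement consists of at most three intervals. On each of them, $\dot\varepsilon$ has the constant sign $\varsigma=\operatorname{sgn}\cos\psi$, so every reset is from $\varsigma$ to $0$. The bounded function $V=\frac12(\varepsilon^2-\varsigma\varepsilon)$ is therefore continuous across resets, and $\dot V=(\varepsilon-\varsigma/2)\dot\varepsilon$. Hence
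$$\varepsilon-\frac\varsigma2=\frac{\dot V}{Re^{\delta s}\cos\psi}+O(R^{-1/2}).$$
On these intervals, $1/\cos\psi$ has supremum and total variation $O(R^{1/2})$. Integration by parts shows that replacing $\varepsilon$ by $\varsigma/2$ changes $I$ by $O(R^{-1/2})$. Thus $I=\chi+O(R^{-1/2}+\delta+\rho)$, where
$$\chi=\frac12\int_0^{T_0}e^{-\mathrm i\psi}\operatorname{sgn}\cos\psi\,ds .$$
This equals $1/2$ in the real case and $T_0/\pi$ in the complex case. We obtain
$$|q(t+T_0)|=e^{\delta T_0}\big(R-\nu\chi\mu+O(R^{-1/2}+\delta+\rho)\big).\tag{14}$$

Let $\mu>0$. Choose $R_0$ large, put $R_0'=R_0+2|b|T_0+1$, and then choose $\delta_0$ and $\rho$ small. For $\delta\le\delta_0$, (14) gives $|q(t+T_0)|\le R$ when $R\in[R_0,R_0']$. When $R\le R_0$, (13) gives $|q(t+T_0)|\le R_0'$.

For large $c_1$, our standing assumptions and $|q(0)|\le R_0$ hold on $\Omega$. Hence $q$ is uniformly bounded. Since $K_1\Pi\ne0$, the variable $q$ determines the dominant part of $\xi$. Thus $\xi$ and $\dot\varepsilon$ are uniformly bounded, which proves a).

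Let $\mu<0$ and $\delta=0$. Take the generator at rest and a large $\xi(0)$ in the dominant subspace. By (14), $|q(jT_0)|$ grows at least linearly in $j$. By (13), each window contains an interval of fixed length on which $\dot\varepsilon$ has one sign and magnitude at least a constant multiple of $j$. This proves b). ∎

**Remark 3.** Let $\pi_A$ and $\pi_{\hat A}$ be the characteristic polynomials. The identity $1+K_1(sI-\hat A)^{-1}B=\pi_A(s)/\pi_{\hat A}(s)$ gives
$$\mu=\operatorname{Re}\frac{\lambda\,\pi_A(\lambda)}{\pi_{\hat A}'(\lambda)}.$$
For a real dominant pole that is not an eigenvalue of $A$, it follows that $\mu>0$ exactly when $A$ has an odd number of real eigenvalues to the right of $\lambda$, counted with multiplicity.

In general, $-\mu$ is the derivative of $\operatorname{Re}\lambda$ with respect to a small input delay. Theorem 3 is thus related to the known stabilizing effect of delay [16]. The half-step mean of a sawtooth error is also a classical idea, and (14) is the quantitative form needed here.

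## IV. Example

The values in this section are evaluated from the formulas above, not from simulation. We use agents 1, 2, and 4 of the example in [1].

Agent 1 has $A_1=B_1=C_1=1$ and $K_{11}=-2.4142$, so $a=1$ and $\sigma=1.4142$. For a generator satisfying (3) with $\tilde\gamma$ large enough, the relevant rates are:

| Quantity | Value |
|---|---|
| Upper bound on $\gamma$ required in [1] | 0.707 |
| Continuous-time decay rate $\sigma$ | 1.414 |
| Critical rate $\gamma^*$ in the network | 1.678 |
| Critical rate $\gamma^\circ$ with the generator at rest | 2.290 |

For instance, with $\gamma=1.6\le\tilde\gamma$ and large $c_1$, this agent has a dwell time and converges faster than the pole it was designed with.

Agents 2 and 4 are a harmonic oscillator and a double integrator, with gains $[-0.4142,\ -1.3522]$ and $[-1,\ -1.7321]$. Each closed loop has one complex pair of poles, so $\mu=K_1\hat AB/2$. This gives $\mu\approx0.707$ and $\mu\approx1.000$. By Theorem 3, both agents admit rates above their values $\sigma\approx0.676$ and $\sigma\approx0.866$.

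The simulation in [1] uses $\gamma=0.5$ and $\tilde\gamma=0.1$, which reverses the order assumed in its theorem. By Theorem 2, this choice gives these agents no uniform dwell time. Suitable initial states near rest produce at least $ce^{0.4T}$ updates in $[T-1,T+1]$.

## V. Conclusion

We have examined the admissible threshold rates in a multi-rate event-triggered design for optimal output consensus. The communication rate is a strict ceiling for the control rate, whereas the closed-loop poles need not be. For feedback that moves one nonnegative real pole, we have found the critical rate exactly and shown that generator transients lower it. The borderline case $\gamma=\gamma^*$ and the exact critical rate for general feedback gains remain open.

## Appendix

### A. Proof of Lemma 1

We use the coordinates of [1], [3]. Let $Q=I-\mathbf 1\mathbf 1^{\mathrm T}/N$, $\hat z=z-y^*\mathbf 1$, $\hat w=Q(v-v^*+\alpha\hat z)$, and $\Delta=F(z)-F(y^*\mathbf 1)$. Since $LQ=QL=L$,
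$$
\begin{aligned}
\dot{\hat z}&=-\alpha\Delta-(\beta-\alpha)L\hat z-L\hat w+O(\tilde\theta),\\
\dot{\hat w}&=-\alpha L\hat w+\alpha^2L\hat z-\alpha^2Q\Delta+O(\tilde\theta).
\end{aligned}
$$
For $W=\frac12\|\hat z\|^2+\frac1{2\alpha^3}\|\hat w\|^2$ and $\alpha\ge1$, we get
$$
\begin{aligned}
\dot W\le{}&-\alpha\underline h\|\hat z\|^2-(\beta-\alpha)\lambda_2\|Q\hat z\|^2-\frac{\lambda_2}{\alpha^2}\|\hat w\|^2\\
&+2\|L\|\|Q\hat z\|\|\hat w\|+\frac{\bar h}\alpha\|\hat z\|\|\hat w\|+O(\tilde\theta\sqrt W).
\end{aligned}
$$
By Young's inequality, the two cross terms sum to at most
$$\frac{\lambda_2}{2\alpha^2}\|\hat w\|^2+\frac{4\alpha^2\|L\|^2}{\lambda_2}\|Q\hat z\|^2+\frac{\bar h^2}{\lambda_2}\|\hat z\|^2 .$$
Hence (3) gives $\dot W\le-2\eta W+O(\tilde\theta\sqrt W)$. Since $\eta>\tilde\gamma$, we obtain $\sqrt W=O(e^{-\tilde\gamma t})$ uniformly on bounded sets. The bounds on $\dot z$ and $\dot v$ follow from (1). The broadcast errors divided by $\tilde\theta$ then have bounded derivatives, which gives the dwell time.

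For the last claim, fix $T$. Initial states close enough to rest cause no broadcast in $(0,T]$, and $\hat z\to0$ uniformly on $[0,T]$ by continuous dependence. For $t\ge T$, we have $e^{\gamma t}\|\hat z\|\le De^{-(\tilde\gamma-\gamma)T}$. Now let $T\to\infty$. ∎

### B. Proof of Lemma 2

By (4), the variable $\zeta=K_1\xi=p+\varepsilon-n$ satisfies
$$\dot\zeta=(\gamma-\sigma)\zeta+(a+\sigma)(\varepsilon-n).$$
If $|\zeta|$ never exceeds $(a+\sigma)(1+\rho)/(\gamma-\sigma)$, then $p$ is bounded as claimed. Otherwise, variation of constants shows that $e^{-(\gamma-\sigma)t}\zeta$ has a nonzero limit. Then $\dot\varepsilon=-\sigma\zeta+O(1)$ eventually has one sign, and each update corresponds to one unit of $\int|\dot\varepsilon|\,dt$. Integration gives the asymptotics of $M(T)$. ∎

### C. Proof of Lemma 3

i) Since $\Gamma_r(p)$ increases strictly with $r$, so does $H(r,w)$ for $w\le0$. By (8),
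$$H(r,w_2)-H(r,w_1)=\frac\gamma\sigma\int_{w_2}^{w_1}\frac{H(r,w)}{H(r,w)+p_*|w|}\,dw ,$$
which also increases strictly with $r$.

ii) Put $s=G(r)/r>1$. Then $G=\gamma/(\sigma\ell(s))$ and $r=\gamma/(\sigma s\ell(s))$. Thus $s$ decreases with $r$, and $s\to\infty$ and $G\to0$ as $r\to0$. Differentiating in $s$ gives
$$G'(r)=\frac{s}{1+s^{-m}\ell(s)}\ge\frac s{1+\ln s}.$$
The last expression increases with $s$ and exceeds one for $s>1$.

iii) Put $g=\gamma/\sigma$, so that $p_*=g(1+m)$. Using $e^x-1>x$ for $x>0$,
$$r_*-p_*=g(1+m)\big((1+m)^{1/m}-1\big)>g\,\frac{(1+m)\ln(1+m)}{m}\ge g\ge1 ,$$
with the limiting interpretation at $m=0$.

iv) For fixed $p>r$, the quantity $-\Gamma_r(p)$ decreases strictly with $\gamma$. Hence $G(r)$ increases strictly with $\gamma$. Also $r_*$ increases with $\gamma$, and $G(r)-r$ increases with $r$ by i). Therefore $G(r_*)-r_*$ is continuous and strictly increasing in $\gamma$.

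Since $\Phi(\gamma)=-\Gamma_{r_*}(r_*+1)$, the difference $G(r_*)-r_*-1$ has the sign of $1-\Phi(\gamma)$. Thus $\Phi=1$ has at most one root. Integrating $\Gamma_{r_*}'$ gives
$$\Phi(\gamma)=\frac1g\int_0^1\Big[1+(1+m)\,\ell\Big(1+\frac t{r_*}\Big)\Big]dt,\qquad g(1+m)<r_*\le eg(1+m).\tag{15}$$

For a lower bound, use $\ell\ge\ln$ and $(1+m)\ln\big(1+\frac y{1+m}\big)\ge\ln(1+y)$ for $y\ge0$. This gives
$$\Phi(\gamma)\ge\frac1g\int_0^1\Big[1+\ln\Big(1+\frac t{eg}\Big)\Big]dt ,$$
with equality when $a=0$. The right side decreases strictly in $g$ and equals one at $g_0$.

For an upper bound, use
$$\ell(1+y)\le\frac{e^{my}-1}{m}\le\frac{e^{(1+m)y}-1}{1+m}.$$
This gives $\Phi(\gamma)<e^{1/g}-1$, and the right side equals one at $g=1/\ln2$. Hence the root exists and $g_0\le\gamma^*/\sigma<1/\ln2$.

For fixed $g$ and $m\to\infty$, the integrand in (15) tends to $e^{t/g}$, so $\Phi\to e^{1/g}-1$. This proves $\gamma^*/\sigma\to1/\ln2$ as $a/\sigma\to\infty$.

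Finally, $G(1)-2$ has the sign of $1+\Gamma_1(2)=1-\frac{2\sigma}{\gamma}\ell(2)$, which is the sign of $\gamma-\gamma^\circ$. At $\gamma=\gamma^*$ we have $r_*>1$, so $G(1)-1<G(r_*)-r_*=1$. Hence $\gamma^*<\gamma^\circ$. ∎

## References

[1] Y. Tang, H. Liu, R. Li, and K. Zhu, "Event-triggered design for optimal output consensus of high-order multi-agent systems," arXiv:2206.08570, 2022.

[2] Y. Tang, Z. Deng, and Y. Hong, "Optimal output consensus of high-order multiagent systems with embedded technique," *IEEE Trans. Cybern.*, vol. 49, 2019.

[3] Y. Tang and X. Wang, "Optimal output consensus for nonlinear multi-agent systems with both static and dynamic uncertainties," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

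[5] L. Li, Y. Yu, X. Li, and L. Xie, "Exponential convergence of distributed optimization for heterogeneous linear multi-agent systems," arXiv:2101.04353, 2021.

[6] B. Cheng, Y. Lv, Z. Li, and Z. Duan, "Discrete communication and control updating in event-triggered consensus," arXiv:2210.17313, 2022.

[7] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, 2013.

[8] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[9] M. Guinaldo, D. V. Dimarogonas, K. H. Johansson, J. Sánchez, and S. Dormido, "Distributed event-based control strategies for interconnected linear systems," *IET Control Theory Appl.*, vol. 7, pp. 877–886, 2013.

[10] E. Garcia, Y. Cao, X. Wang, and D. W. Casbeer, "Decentralized event-triggered consensus of linear multi-agent systems under directed graphs," arXiv:1502.03500, 2015.

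[11] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069, 2026.

[12] R. Postoyan, R. G. Sanfelice, and W. P. M. H. Heemels, "Explaining the 'mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[13] A. Rajan and P. Tallapragada, "Asymptotic behavior of inter-event times in planar systems under event-triggered control," arXiv:2201.02090, 2022.

[14] G. de A. Gleizer and M. Mazo Jr., "Chaos and order in event-triggered control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[15] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[16] C. Abdallah, P. Dorato, J. Benites-Read, and R. Byrne, "Delayed positive feedback can stabilize oscillatory systems," in *Proc. American Control Conference*, 1993.
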